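\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Optimal stimulus sensitivity of a mean-field spiking network:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chevallier studied the stationary mean-field regime of excitatory age-dependent Hawkes processes with a linear rate, a constant input $\mu>0$ and a strict refractory period $\delta>0$. He proved that the sensitivity of the activity to the input is maximal at a unique connectivity $\alpha_m$, which is sub-critical, does not increase with $\mu\delta$, vanishes for $\mu\delta\geq 1/2$ and becomes critical as $\mu\delta\to0$. We give a short, self-contained proof of the whole theorem. After one change of variable, the problem is to minimize $y^2+y+\mu\delta/y$ on a half-line. This gives $\alpha_m=\max(1-3z^2-2z^3,0)$, where $z>0$ solves $z^2+2z^3=\mu\delta$, and each assertion can be read from this formula.
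\end{abstract}

\section{Introduction}

Neural networks are often expected to respond best to their inputs when they operate close to a phase transition. Kinouchi and Copelli \cite{KC} found, for instance, that the dynamic range of a discrete time excitable network peaks at the critical branching ratio. For other models and other measures of the response, the optimum can be super-critical \cite{CGL} or sub-critical \cite{APZL}.

In \cite{C18}, Chevallier considers the mean-field limit of excitatory age-dependent Hawkes processes with a linear rate, a positive constant input and a strict refractory period. He calls \emph{stimulus sensitivity} the derivative of the stationary activity with respect to the input, and proves that it is maximal at a unique, sub-critical, connectivity. His proof, the only earlier one that we know, expresses the sensitivity with a square root and differentiates it with respect to the connectivity. Multiplication by a conjugate quantity then produces a cubic polynomial, which may have spurious roots. These are discarded through a case analysis based on the discriminant. A second conjugate computation shows that the optimum is monotone in the input, and a further argument identifies its limit for weak inputs.

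The present paper proves the same result (Theorem \ref{thm:main}) without solving the stationary equation for the activity. We use as a variable the firing rate $y$ of a neuron which has left its refractory period, in suitable units. The connectivity is an increasing rational function of $y$, and the inverse of the sensitivity is a rational function of $y$ whose derivative visibly changes sign once. No radical, conjugate or discriminant is needed. The optimum comes out in parametric form, so that its monotonicity and its limit require no separate argument.

The theorem, apart from formula \eqref{eq:alpha:m}, is due to \cite{C18}, as is the computation of the stationary age profile that we repeat below. Fixed point equations for the activity under more general rates appear in \cite{RDL}. Writing an equation of state in parametric form is a classical device of statistical physics: see \cite{S}, and \cite{JKO} for its application to the susceptibility of directed percolation. In the physics literature, the curve of maximal susceptibility of a driven network is called a non-equilibrium Widom line. It was studied in \cite{WMBO} for a closely related discrete time model. For a discrete time spreading process, \cite{KOSD} reports that its distance to the critical point is linear in a weak input, in agreement with Remark \ref{rem:bounds}. Our proof does not rely on any result of these papers.

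Section \ref{sec:model} recalls the model and states the theorem. The change of variable is made in Section \ref{sec:steady}, and the maximization in Section \ref{sec:proof}.

\section{Model definition and main result}
\label{sec:model}

The network of \cite{C18} consists of $n$ neurons whose spike trains are point processes $N^1,\dots,N^n$. At time $t$, neuron $i$ fires with intensity
\begin{equation*}
\Psi\Big(S^i_{t-},\ \frac1n\sum_{j=1}^n\alpha_{ij}\int_0^{t-}h(t-t')\,N^j(dt')\Big).
\end{equation*}
Here $S^i_{t-}$ is the age of the neuron, that is, the time since its previous spike, and the delay kernel $h\geq0$ has integral one. The synaptic weights $\alpha_{ij}$ are independent and identically distributed. Their mean $\alpha\geq 0$ is the \emph{connectivity}.

\begin{assumption}\label{ass}
The intensity function is $\Psi(s,x)=(\mu+x)\mathbf 1_{s\geq\delta}$, with an input $\mu>0$ and a refractory period $\delta>0$.
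\end{assumption}

The critical connectivity is $\alpha_c:=1$, the stability threshold of the linear Hawkes process obtained for $\delta=0$. As $n\to+\infty$, the age distribution is governed by an age-structured partial differential equation \cite{C17}. This limit only serves as motivation here: as in \cite{C18}, the theorem is a statement about the stationary system
\begin{equation}\label{eq:stationary}
\begin{cases}
u_\infty'(s)+\Psi(s,\alpha a_\infty)\,u_\infty(s)=0,\\[2pt]
\displaystyle a_\infty:=u_\infty(0)=\int_0^{+\infty}\Psi(s,\alpha a_\infty)\,u_\infty(s)\,ds.
\end{cases}
\end{equation}
A \emph{steady state} is a locally absolutely continuous probability density $u_\infty$ on $\mathbb R_+$ which solves \eqref{eq:stationary}, the first line being understood almost everywhere. Proposition \ref{prop} shows that there is exactly one steady state, and that its \emph{activity} $a_\infty=a_\infty(\mu,\alpha,\delta)$ is differentiable in $\mu$.

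\begin{definition}[\cite{C18}]
We call \emph{stimulus sensitivity} the derivative
\begin{equation*}
\sigma=\sigma(\mu,\alpha,\delta):=\frac{\partial a_\infty}{\partial\mu}(\mu,\alpha,\delta).
\end{equation*}
\end{definition}

Write $\beta:=\mu\delta$. The map $t\mapsto t^2+2t^3$ is an increasing bijection of $(0,+\infty)$, so there is a unique $z>0$ such that
\begin{equation}\label{eq:z}
z^2+2z^3=\beta .
\end{equation}
The following is the main theorem of \cite{C18}, together with a formula for the optimum.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the function $\alpha\mapsto\sigma(\mu,\alpha,\delta)$ has a unique maximizer on $[0,+\infty)$, namely
\begin{equation}\label{eq:alpha:m}
\alpha_m=\max\big(1-3z^2-2z^3,\,0\big).
\end{equation}
It is strictly increasing on $[0,\alpha_m]$ and strictly decreasing on $[\alpha_m,+\infty)$. The maximizer is a non-increasing function of $\mu\delta$ alone, it always satisfies $\alpha_m<\alpha_c$, and
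\begin{equation*}
\alpha_m=0\ \text{ for }\mu\delta\geq1/2,\qquad\qquad \lim_{\mu\delta\to0}\alpha_m=\alpha_c .
\end{equation*}
\end{theorem}

\section{Steady state activity}
\label{sec:steady}

In a steady state, a neuron of age at least $\delta$ fires at rate $\mu+\alpha a_\infty$. Taking $\delta$ as the unit of time, this rate becomes
\begin{equation*}
y:=\delta(\mu+\alpha a_\infty).
\end{equation*}
Both the connectivity and the sensitivity are simple functions of $y$.

\begin{proposition}\label{prop}
Under Assumption \ref{ass}, there is a unique steady state for each $\alpha\geq0$, and its activity is differentiable in $\mu$. For fixed $\mu$ and $\delta$, the map $\alpha\mapsto y$ is an increasing bijection from $[0,+\infty)$ onto $[\beta,+\infty)$, and
\begin{align}
\alpha&=(1+y)\Big(1-\frac\beta y\Big),\label{eq:alpha}\\
\frac1\sigma&=(1+y)^2-\alpha=y^2+y+\beta+\frac\beta y .\label{eq:sigma}
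\end{align}
\end{proposition}

The middle expression in \eqref{eq:sigma} displays the two effects of a stronger connectivity. It amplifies the input through the term $-\alpha$, and it brings the neurons closer to saturation through the term $(1+y)^2$.

\begin{proof}
A steady state has $a_\infty\geq0$, hence $y\geq\beta>0$, and the differential equation in \eqref{eq:stationary} gives
\begin{equation*}
u_\infty(s)=a_\infty\, e^{-(y/\delta)\max(s-\delta,0)}.
\end{equation*}
Such a function automatically satisfies the second line of \eqref{eq:stationary}, and its integral is $\delta a_\infty(1+1/y)$. Steady states therefore correspond exactly to the solutions $(a_\infty,y)$, with $y>0$, of
\begin{equation}\label{eq:fixed}
\delta a_\infty=\frac{y}{1+y},\qquad\qquad \beta=y-\frac{\alpha y}{1+y}.
\end{equation}
The second equation is equivalent to \eqref{eq:alpha} and forces $y\geq\beta$. On $[\beta,+\infty)$, the two factors in \eqref{eq:alpha} are non-negative and strictly increasing, and their product goes continuously from $0$ to $+\infty$. This proves existence, uniqueness and the claim on $\alpha\mapsto y$.

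Now fix $\alpha$ and $\delta$, and differentiate \eqref{eq:fixed} with respect to $y$:
\begin{equation*}
\frac{d(\delta a_\infty)}{dy}=\frac1{(1+y)^2},\qquad\qquad
\frac{d\beta}{dy}=\frac{(1+y)^2-\alpha}{(1+y)^2}.
\end{equation*}
At a steady state $d\beta/dy>0$, because $\alpha<1+y$ by \eqref{eq:alpha}. By the inverse function theorem, $y$ and $a_\infty$ are then differentiable in $\beta=\mu\delta$, and $\sigma=d(\delta a_\infty)/d\beta$ is the quotient of the two derivatives above. This is the first equality in \eqref{eq:sigma}. The second follows by substituting \eqref{eq:alpha}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Fix $\mu$ and $\delta$. By Proposition \ref{prop}, maximizing $\sigma$ over $\alpha\geq0$ amounts to minimizing $y^2+y+\beta/y$ over $y\geq\beta$. The derivative of this function is
\begin{equation*}
\frac{y^2+2y^3-\beta}{y^2},
\end{equation*}
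which has the sign of $y-z$ by \eqref{eq:z}. Hence $\sigma$ increases strictly until $y=\max(z,\beta)$ and decreases strictly afterwards.

The right-hand side of \eqref{eq:alpha} has the sign of $y-\beta$. Since $\beta/z=z+2z^2$, its value at $y=z$ is
\begin{equation*}
(1+z)(1-z-2z^2)=1-3z^2-2z^3 .
\end{equation*}
Its value at $y=\max(z,\beta)$ is therefore the positive part of this number, which proves \eqref{eq:alpha:m}.

Finally, by \eqref{eq:z}, $z$ is a positive and increasing function of $\beta$, which equals $1/2$ at $\beta=1/2$ and tends to $0$ as $\beta\to0$. On $\mathbb R_+$, the polynomial $1-3z^2-2z^3$ decreases strictly from $1$ and vanishes at $z=1/2$. Thus $\alpha_m$ is non-increasing in $\beta$, is less than $1$, vanishes for $\beta\geq1/2$ and tends to $1$ as $\beta\to0$. \qed

\medskip
The next two remarks are not part of the proof.

\begin{remark}\label{rem:bounds}
If $0<\beta<1/2$, then $0<z<1/2$ and $(1-\alpha_m)/\beta=1+2/(1+2z)$. Together with \eqref{eq:sigma} at $y=z$, this gives in that range
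\begin{equation*}
1-3\mu\delta<\alpha_m<1-2\mu\delta,\qquad\qquad \max_{\alpha\geq0}\sigma=\frac1{2z(1+z)^2}.
\end{equation*}
As $\mu\delta\to0$, we obtain $\alpha_c-\alpha_m\sim3\mu\delta$ and $\max_{\alpha\geq 0}\sigma\sim1/(2\sqrt{\mu\delta})$. For $\mu=2$~Hz and $\delta=5$~ms, the lower bound reads $\alpha_m>0.97$, an inequality found numerically in \cite{C18}.
\end{remark}

\begin{remark}
The parametrization also explains the case analysis of \cite{C18}. The cubic polynomial studied there can be rewritten as
\begin{equation*}
P(\alpha,\beta)=(\alpha+3\beta-1)^2+2(\alpha+\beta-1)^3 .
\end{equation*}
It vanishes at $(\alpha,\beta)=(1-3t^2-2t^3,\ t^2+2t^3)$ for every real $t$, since the two brackets then equal $4t^3$ and $-2t^2$. The spurious roots come from the negative solutions of $t^2+2t^3=\beta$. For $\beta>0$, these exist exactly when $\beta\leq1/27$, and they merge at $t=-1/3$. This value of $t$ gives the exceptional point $(\alpha,\beta)=(20/27,1/27)$ of \cite{C18}. Negative solutions never arise in the proof above, because $y$ is a firing rate.
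\end{remark}

\section{Conclusion and outlook}

For a linear rate with positive input and refractory period, the sub-criticality of the most sensitive mean-field network follows from the two identities \eqref{eq:alpha} and \eqref{eq:sigma} and from the sign of one derivative. The same computation shows how close to criticality the optimum is: when $\mu\delta<1/2$, the gap lies between $2\mu\delta$ and $3\mu\delta$.

Like the original theorem, ours concerns steady states only. It does not address convergence to them, finite networks or time-varying inputs. On the other hand, solving for the connectivity is possible whenever a positive activity obeys an equation $a=\phi(\mu+\alpha a)$: with $\lambda=\mu+\alpha a$, one has $\alpha=(\lambda-\mu)/\phi(\lambda)$. This may help to decide which relative refractory periods also lead to a unique, sub-critical optimum.

\begin{thebibliography}{10}

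\bibitem{APZL}
S.~Azizpour, V.~Priesemann, J.~Zierenberg, and A.~Levina.
Finite integration time can shift optimal sensitivity away from criticality.
arXiv:2602.09491, 2026.

\bibitem{CGL}
M.~Cassandro, A.~Galves, and E.~L\"ocherbach.
Information transmission and criticality in the contact process.
\emph{J. Stat. Phys.}, 168(6):1180--1190, 2017.

\bibitem{C17}
J.~Chevallier.
Mean-field limit of generalized Hawkes processes.
\emph{Stochastic Process. Appl.}, 2017. arXiv:1510.05620.

\bibitem{C18}
J.~Chevallier.
Stimulus sensitivity of a spiking neural network model.
arXiv:1709.06958, 2017.

\bibitem{JKO}
H.~K. Janssen, \"U.~Kutbay, and K.~Oerding.
Equation of state for directed percolation.
\emph{J. Phys. A}, 32, 1999. arXiv:cond-mat/9810309.

\bibitem{KC}
O.~Kinouchi and M.~Copelli.
Optimal dynamical range of excitable networks at criticality.
\emph{Nature Physics}, 2(5):348--351, 2006.

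\bibitem{KOSD}
D.~J. Korchinski, J.~G. Orlandi, S.-W. Son, and J.~Davidsen.
Criticality in spreading processes without time-scale separation and the critical brain hypothesis.
\emph{Phys. Rev. X}, 11, 2021. arXiv:1908.08163.

\bibitem{RDL}
M.~B. Raad, S.~Ditlevsen, and E.~L\"ocherbach.
Stability and mean-field limits of age dependent Hawkes processes.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56, 2020. arXiv:1806.06370.

\bibitem{S}
P.~Schofield.
Parametric representation of the equation of state near a critical point.
\emph{Phys. Rev. Lett.}, 22:606--608, 1969.

\bibitem{WMBO}
R.~V. Williams-Garc\'ia, M.~Moore, J.~M. Beggs, and G.~Ortiz.
Quasi-critical brain dynamics on a non-equilibrium Widom line.
\emph{Phys. Rev. E}, 90, 2014. arXiv:1405.6232.

\end{thebibliography}

\end{document}
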